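# Dimension-Free Trust-Region Search in Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box policy search is expected to need more episodes as the number of policy parameters grows. We show that this dependence can be removed, even when the goal is to maximize over a whole trust region. For any policy class and any environment with bounded returns, a learner that sees only returns can match, to within $\epsilon$ in expectation, the best shift of its Gaussian search distribution within a KL ball of constant radius. It needs $O(1/(\alpha\epsilon^2))$ episodes if it gives up a fraction $\alpha\le\epsilon$ of its search variance. Repeating this step finds, in $O(1/\epsilon^4)$ episodes, a search distribution whose expected gap to the best such shift is at most $\epsilon$. Both bounds hold in every dimension and are optimal in high dimension. For linear policies with Gaussian action noise, the worst-case cost is $\Theta(1/\epsilon^4)$ episodes from returns alone and $O(1/\epsilon^3)$ when the policy Jacobian is observed.

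## I. Introduction

Prompted by the success of random search in continuous control [1], Vemula, Sun and Bagnell [2] proposed a rule for choosing between two kinds of exploration. Parameter space methods pay for the number of parameters $d$. Action space methods know the Jacobian of the policy, and pay for the action dimension and the horizon instead. So action space methods should win when $d$ is large. The rule addresses an older question about what white-box policy search gains over black-box search [3].

The evidence for the rule concerns particular gradient estimators. Later analyses have the same form, and their parameter space bounds grow polynomially with $d$ [4, 5]. Yet evolution strategies now train very large networks [6]. Explanations of this typically assume a Hessian with small trace or small effective rank [7, 8].

In this paper, we ask what can be learned from returns alone with no such assumption. We take as our benchmark the ideal behind trust-region policy search [9, 10], which is to solve the nonconvex problem inside the trust region exactly. This goes beyond following a gradient, because the best point may lie across a saddle, a plateau or a valley. We show that a black-box learner can match this benchmark at a cost independent of $d$, and we determine that cost.

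## II. The Structure of Search Distributions

An episode with parameters $\theta\in\mathbb R^d$ yields a return in $[-1,1]$ with mean $J(\theta)$. We assume only that $J$ is measurable. The policy may be a deep network, the actions may be discrete, and the dynamics may be discontinuous.

Parameter space methods keep a search distribution $\mathcal N(w,\delta^2I)$ [1, 11]. Its value, and the best value in a trust region of radius $r\ge1$, are

$$J_\delta(w)=\mathbb E_{u\sim\mathcal N(0,I)}J(w+\delta u),\qquad J^*_\delta(w)=\max_{\|v\|\le r\delta}J_\delta(w+v).$$

The constraint says that the KL divergence between the two Gaussians is at most $r^2/2$. We write $\mathrm{gap}(w,\delta)=J^*_\delta(w)-J_\delta(w)$.

Our learner never locates the best shift $v$. It draws $n$ Gaussian directions, the columns of a matrix $G$, and considers the response surface

$$\Psi(z)=J_{\delta\sqrt{1-\|z\|^2}}(w+\delta Gz),\qquad z\in\mathbb R^n,\ \|z\|<1. \tag{1}$$

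Two properties of this surface drive the results.

First, some signed combination of the columns equals $v/\delta$ plus nearly isotropic noise of variance $O(r^2/n)$. The reduced search variance in (1) compensates for that noise. So the surface has a point of norm $O(r/\sqrt n)$ whose expected value is almost $J^*_\delta(w)$.

Second, $\Psi$ is close to a *harmonic* function, whatever $J$ is. This matters because there are more than $2^n$ candidate points. For large $d$ their search distributions barely overlap, so ordinary importance sampling cannot share episodes among them. A harmonic function, however, is determined inside a ball by its values on the boundary. Using two spheres cancels the leading non-harmonic term, and $O(n)$ batches of episodes then evaluate every candidate.

Several ingredients have precedents. The closest is the dimension reduction $y\mapsto f(Gy/\|y\|)$ of Ghazi, Kamath and Raghavendra [12], which preserves correlations between low-degree polynomials in Gaussian space. Random subspaces have been used for objectives with few relevant directions [13], and in derivative-free trust-region methods with stationarity guarantees [14]. The variance adjustment in (1) is familiar from the Crank–Nicolson proposal [15]. The random-walk component of evolution strategy updates is studied in [16]. Optimizing an importance-weighted estimate over a region appears in [17].

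## III. Results

We consider three problems: a single step, local maximization, and control with action noise. Here $r$ is treated as a constant. The appendix gives the algorithms, precise theorems and proofs.

### A. One Step

For $\alpha\le\epsilon$, Algorithm 1 uses $O(1/(\alpha\epsilon^2))$ episodes and returns $(w',\delta')$ with

$$\mathbb E\,J_{\delta'}(w')\ge J^*_\delta(w)-\epsilon,\qquad \delta'^2\ge(1-\alpha)\delta^2$$

(Theorem A.1). In high dimension every learner needs $\Omega(1/(\alpha\epsilon^2))$ episodes for this task (Theorem C.1). Thus $1/\alpha$ takes the place of the dimension, and a dimension-free step must give up some variance.

The new center matches the *value* of the best point in the trust region, but need not lie in that region. It can move a Euclidean distance of order $\delta\sqrt{\alpha d}$. Known dimension-dependent lower bounds [18, 19] concern Euclidean constraints or Euclidean smoothness classes, and do not apply to a bounded objective smoothed by $\delta$ in every coordinate.

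### B. Local Maxima

Algorithm 2 repeats the step from any initial distribution $\mathcal N(w_0,\sigma^2I)$. After $e^{O(r^2)}/\epsilon^4$ episodes it returns $(w,\delta)$ with

$$\mathbb E\,\mathrm{gap}(w,\delta)\le\epsilon,\qquad 0.98\,\sigma\le\delta\le\sigma .$$

With high probability its value never decreases along the way (Theorem A.1). The bound involves neither $d$, the action dimension, nor the horizon. The factor $1/\epsilon^4$ and the exponential dependence on $r^2$ are each necessary (Theorem C.1).

### C. Control with Action Noise

One might suspect that smoothing in parameter space has made the objective easier than the one REINFORCE optimizes. For linear policies with Gaussian action noise and bounded features, we show that the REINFORCE objective is itself a smoothing in parameter space, at a scale independent of $d$. This holds for arbitrary dynamics.

As a result, $O(1/\epsilon^4)$ returns suffice to reach expected gap $\epsilon$ for the original policy, with its action noise unchanged. This rate is optimal among learners that see only returns. A learner that also sees the actions and Jacobians needs only $O(1/\epsilon^3)$ episodes (Theorems B.1 and C.1). So the Jacobian provably helps, and its worst-case benefit stays bounded as $d$ grows.

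## IV. Conclusion

The dependence on $d$ identified in [2] is not a necessary cost of seeing only returns. A black-box learner can match exact trust-region steps and find approximate local maxima with a number of episodes that is independent of dimension and optimal in $\epsilon$.

These are results about episodes. The selection step takes time exponential in $n$, which is of order $1/\epsilon$ in Algorithm 2, and the constants are large. We do not claim a practical algorithm.

## Appendix

### A. Detailed Algorithms and Analysis for General Policies

Given the past and the chosen $\theta$, each return is a fresh draw from a distribution on $[-1,1]$ with mean $J(\theta)$. Define the candidate set and the Poisson kernel by

$$\mathcal Z=\Big\{\frac{\lambda}{n}\,b:\ b\in\{\pm1\}^n,\ \lambda=\frac{\sqrt2\,r\,i}{n},\ i=1,\dots,n\Big\},\qquad P(z,y)=\frac{1-\|z\|^2}{\|z-y\|^n}.$$

Then $|\mathcal Z|\le n2^n\le3^n$, and every candidate satisfies $\|z\|^2\le s^2:=2r^2/n$.

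**Algorithm 1: Trust-Region Step in Parameter Space**

*Input:* $(w,\delta)$, radius $r\ge1$, integers $n\ge64r^2$ and $m\ge1$.

1. Draw $G\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1)$ entries.
2. For $i=1,\dots,2nm$, independently draw $c_i$ uniformly from $\{1/2,1/\sqrt2\}$, $y_i$ uniformly from the unit sphere of $\mathbb R^n$, and $u_i\sim\mathcal N(0,I_d)$. Run $\theta_i=w+\delta\big(c_iGy_i+\sqrt{1-c_i^2}\,u_i\big)$ and record the return $R_i$.
3. For $z\in\mathcal Z$, set $Z_i(z)=\kappa_iR_iP(z/c_i,y_i)$, where $\kappa_i=4$ if $c_i=1/2$ and $\kappa_i=-2$ otherwise.
4. Split the episodes into $2n$ blocks of size $m$. Let $\hat\Psi(z)$ be a median of the block averages of $Z_i(z)$.
5. Choose $\hat z\in\arg\max_{\mathcal Z}\hat\Psi$. Return $w'=w+\delta G\hat z$ and $\delta'=\delta\sqrt{1-\|\hat z\|^2}$.

**Algorithm 2: Trust-Region Search in Parameter Space**

*Input:* $w_0$, $\delta_0=\sigma$, radius $r\ge1$, integer $N\ge1$. Set $n=\lceil64r^2N\rceil$ and $m=N^2$.

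1. For $t=0,\dots,N-1$:
   - Run Algorithm 1 from $(w_t,\delta_t)$ to obtain a proposal $(w',\delta')$.
   - Run $nm$ fresh episodes from each of the two search distributions.
   - If the proposal's average return is higher by at least $1/N$, take it as $(w_{t+1},\delta_{t+1})$. Otherwise keep $(w_t,\delta_t)$.
2. Return $(w,\delta)=(w_t,\delta_t)$ for a uniformly random $t\in\{0,\dots,N-1\}$.

We use three groups of standard facts.

**(F1) Smoothing.** If $|J|\le1$, differentiating the Gaussian density gives $\|\nabla J_\delta\|\le1/\delta$ and $\|\nabla^2J_\delta\|_{\rm op}\le1/\delta^2$. This uses $\mathbb E|g|\le1$ and $\mathbb E|g^2-1|\le1$ for $g\sim\mathcal N(0,1)$.

**(F2) Hermite expansion [20].** We have $J=\sum_kJ^{(k)}$ in $L^2(\mathcal N(0,I_d))$, where $J^{(k)}$ is a polynomial of degree at most $k$ with the parity of $k$. The squared norms $\omega_k=\|J^{(k)}\|^2$ sum to at most 1. For $0\le\rho<1$, Mehler's formula gives

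$$\mathbb E_uJ\big(\rho x+\sqrt{1-\rho^2}\,u\big)=\sum_k\rho^kJ^{(k)}(x),$$

uniformly for $x$ in bounded sets. If $g,g'$ are jointly Gaussian standard vectors with $\mathbb E\,gg'^\top=tI$, then $\mathbb E\,J^{(k)}(g)J^{(k)}(g')=\omega_kt^k$.

**(F3) Spherical harmonics [21, Ch. 2].** Give the unit sphere of $\mathbb R^n$, $n\ge3$, its uniform probability measure. Harmonics of degree $\ell$ form a space of dimension $D_\ell\le\binom{n+\ell-1}{\ell}$. Its reproducing kernel is $D_\ell L_\ell(\langle y,y'\rangle)$, where the orthogonal polynomials $L_\ell$ satisfy $L_0=1$, $\mathbb E\,L_\ell(\langle y,y'\rangle)^2=1/D_\ell$, and

$$tL_\ell(t)=\frac{\ell+n-2}{2\ell+n-2}L_{\ell+1}(t)+\frac{\ell}{2\ell+n-2}L_{\ell-1}(t). \tag{2}$$

On the sphere, a polynomial of degree at most $k$ with the parity of $k$ is a sum of harmonics of degrees $k,k-2,\dots$. For a harmonic $Y$ of degree $\ell$, a unit vector $y$ and $0\le\rho<1$,

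$$|Y(y)|\le\sqrt{D_\ell}\,\|Y\|_2,\qquad \mathbb E_{y'}P(\rho y,y')Y(y')=\rho^\ell Y(y),\qquad \mathbb E_{y'}P(\rho y,y')^2=\sum_\ell D_\ell\rho^{2\ell}.$$

**Theorem A.1.** *Let $d\ge1$ and let $J:\mathbb R^d\to[-1,1]$ be measurable. Algorithm 1 uses $2nm$ episodes, keeps $\delta'^2\ge(1-2r^2/n)\delta^2$, and satisfies*

$$\mathbb E\,J_{\delta'}(w')\ge J^*_\delta(w)-12e^{6r^2}\Big(\frac1n+\frac1{\sqrt m}\Big). \tag{3}$$

*Algorithm 2 uses at most $260r^2N^4$ episodes, keeps $\delta_t\in[0.98\sigma,\sigma]$, and satisfies*

$$\mathbb E\,\mathrm{gap}(w,\delta)\le\frac{13e^{6r^2}}{N}. \tag{4}$$

*With probability at least $1-e^{-N}$, the values $J_{\delta_t}(w_t)$ are nondecreasing in $t$.*

For $\alpha\le\epsilon\le1$, taking $n=\lceil24e^{6r^2}/\alpha\rceil$ and $m=\lceil(24e^{6r^2}/\epsilon)^2\rceil$ gives the bound of Section III-A.

*Proof.* To prove (3), translate and rescale so that $w=0$ and $\delta=1$. The variance claim follows from $\|\hat z\|\le s$. The output has value $\Psi(\hat z)$, with $\Psi$ as in (1). Since $s^2\le1/32$,

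$$\sum_\ell D_\ell(4s^2)^\ell\le(1-4s^2)^{-n}\le\exp\big(\tfrac87\cdot4s^2n\big)\le e^{10r^2}. \tag{5}$$

*Step 1: some candidate is good.* Let $v=\|v\|e$ attain $J_1^*(0)$, with $e$ a unit vector. The vector $\xi=G^\top e$ is standard Gaussian and is independent of $(I-ee^\top)G$. Choose the grid value $\lambda$ so that

$$0\le\lambda-\sqrt{\pi/2}\,\|v\|\le\sqrt2\,r/n,$$

and put $z=(\lambda/n)\,\mathrm{sign}(\xi)\in\mathcal Z$. Its squared norm $\nu=\lambda^2/n\le s^2$ is deterministic. Hence

$$Gz=\zeta e+\sqrt\nu\,g_\perp,\qquad \zeta=\lambda\|\xi\|_1/n,$$

where $g_\perp\sim\mathcal N(0,I-ee^\top)$ is independent of $\zeta$. We have $\big|\mathbb E\zeta-\|v\|\big|\le\sqrt2\,r/n$ and $\mathrm{Var}\,\zeta\le\nu$.

Define $h(x)=\mathbb E\,J_{\sqrt{1-\nu}}(xe+\sqrt\nu\,g_\perp)$. By (F1), both $|h'|$ and $|h''|$ are at most $32/31$. Moreover,

$$\mathbb E\,\Psi(z)=\mathbb E\,h(\zeta),\qquad J_1(v)=\mathbb E\,h(\|v\|+\sqrt\nu\,g),\quad g\sim\mathcal N(0,1).$$

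Expanding $h$ to second order about each mean bounds the difference by $\frac{32}{31}(\nu+\sqrt2\,r/n)$. Therefore

$$\mathbb E\max_{\mathcal Z}\Psi\ge J_1^*(0)-4r^2/n. \tag{6}$$

*Step 2: the bias is uniformly small.* For unit $y$, decompose

$$J^{(k)}(Gy)=\sum_{0\le j\le k/2}Y_{k,j}(y),$$

where $Y_{k,j}$ is a random spherical harmonic of degree $\ell=k-2j$. By (F2),

$$\Psi(\rho y)=\sum_{k,j}\rho^{2j}\rho^\ell\,Y_{k,j}(y).$$

The conditional mean of $R_i$ given $G,c_i,y_i$ is $\Psi(c_iy_i)$. For $\rho\le s$ and either radius $c$, (F3) gives

$$\mathbb E_{y'}\big[P(\rho y/c,y')\Psi(cy')\big]=\sum_{k,j}c^{2j}\rho^\ell\,Y_{k,j}(y).$$

Write $\bar\Psi(z)=\mathbb E[Z_i(z)\mid G]$. The weights $\kappa_i$ then give

$$\Psi(\rho y)-\bar\Psi(\rho y)=\sum_{k,j}\big(\rho^{2j}-2\cdot4^{-j}+2^{-j}\big)\rho^\ell\,Y_{k,j}(y). \tag{7}$$

The bracket equals $0$ for $j=0$ and $\rho^2$ for $j=1$. It lies in $[0,2^{-j}]$ for $j\ge2$.

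We next show that the terms with $j\ge2$ carry little mass. Write $t^k=\sum_j\beta_{k,j}L_{k-2j}(t)$. The vectors $Gy$ and $Gy'$ have cross-covariance $\langle y,y'\rangle I$, so (F2) and (F3) give

$$\mathbb E\|Y_{k,j}\|_2^2=\omega_kD_\ell\,\mathbb E_{y,y'}\big[\langle y,y'\rangle^kL_\ell(\langle y,y'\rangle)\big]=\omega_k\beta_{k,j}.$$

The two coefficients in (2) are the transition probabilities of a walk on the nonnegative integers. Thus $\beta_{k,j}$ is the probability that this walk, started at 0, moves down exactly $j$ times in $k$ steps. Each of those steps is downward with conditional probability at most $k/n$. A union bound over pairs of steps yields

$$\sum_{j\ge2}\beta_{k,j}\le\frac{k^4}{2n^2}. \tag{8}$$

By (5), $s^\ell\sqrt{D_\ell}\le2^{-\ell}e^{5r^2}$. Applying the pointwise bound in (F3) to (7) gives

$$\mathbb E\max_{\mathcal Z}|\Psi-\bar\Psi|\le e^{5r^2}\Big(s^2\sum_{k\ge2}2^{-(k-2)}+\sum_k\sqrt{\omega_k}\sum_{2\le j\le k/2}2^{-(k-j)}\sqrt{\beta_{k,j}}\Big).$$

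The first term in parentheses is $4r^2/n$. For the second, note that $\sum_{j\le k/2}4^{-(k-j)}\le\frac43\,2^{-k}$. Cauchy–Schwarz in $j$, then (8), then Cauchy–Schwarz in $k$ bound it by

$$\frac1n\Big(\frac23\sum_kk^42^{-k}\Big)^{1/2}=\frac{10}n.$$

Hence

$$\mathbb E\max_{\mathcal Z}|\Psi-\bar\Psi|\le14r^2e^{5r^2}/n. \tag{9}$$

*Step 3: the sampling error is uniformly small.* This is the usual median-of-means argument [22]. Condition on $G$. Since $\|z/c_i\|^2\le4s^2$, (F3) and (5) give $\mathbb E[Z_i(z)^2\mid G]\le M:=10e^{10r^2}$.

A block average misses $\bar\Psi(z)$ by more than $x$ with probability at most $M/(mx^2)$. The median can miss by that much only if at least $n$ of the $2n$ blocks do. A union bound over sets of blocks and over candidates gives

$$\Pr\Big(\max_{\mathcal Z}|\hat\Psi-\bar\Psi|>x\Big)\le\Big(\frac{12M}{mx^2}\Big)^n.$$

Integrating this tail, with $n\ge64$,

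$$\mathbb E\max_{\mathcal Z}|\hat\Psi-\bar\Psi|\le\frac{2n}{2n-1}\sqrt{\frac{12M}m}\le\frac{12e^{5r^2}}{\sqrt m}. \tag{10}$$

Now $\Psi(\hat z)\ge\max_{\mathcal Z}\Psi-2\max_{\mathcal Z}|\hat\Psi-\Psi|$. By (6), (9) and (10), the expected shortfall from $J_1^*(0)$ is at most $32r^2e^{5r^2}/n+24e^{5r^2}/\sqrt m$. Since $1\le r^2\le e^{r^2-1}$, this proves (3).

*Step 4: iteration.* Algorithm 2 uses $4nmN\le260r^2N^4$ episodes. Its variances satisfy $\delta_t^2\ge(1-2r^2N/n)\sigma^2\ge\frac{31}{32}\sigma^2$.

Let $\Delta_t$ be the proposal's value minus $J_{\delta_t}(w_t)$. By Hoeffding's inequality, the comparison estimates $\Delta_t$ to within $1/N$, except with probability $2e^{-n/8}\le2e^{-8N}$. When the estimate is this accurate, acceptance implies $\Delta_t\ge0$ and rejection implies $\Delta_t\le2/N$. A union bound over $t$ gives the monotonicity claim.

The realized gain in round $t$ is always at least $\Delta_t-2$. Its expectation is therefore at least $\mathbb E\Delta_t-2/N-4e^{-8N}\ge\mathbb E\Delta_t-3/N$. By (3),

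$$\mathbb E\Delta_t\ge\mathbb E\,\mathrm{gap}(w_t,\delta_t)-\frac{65}{64}\cdot\frac{12e^{6r^2}}N.$$

The realized gains sum to at most 2. So the average expected gap is at most $(5+12.2e^{6r^2})/N$, which implies (4). ∎

### B. Analysis on RL

Consider any Markov decision process with horizon $H$, states $x_h$, actions $a_h\in\mathbb R^p$ and total return in $[-1,1]$. The policy is

$$a_h=\Phi(x_h)\theta+\xi_h,\qquad \xi_h\sim\mathcal N(0,I_p)\ \text{independently},$$

where the Jacobian $\Phi(x)\in\mathbb R^{p\times d}$ is measurable and $\|\Phi(x)\|_F\le1$. Let $V(\theta)$ be its expected return, and define

$$\mathrm{gap}_V(w)=\max_{\|v\|\le r/\sqrt H}V(w+v)-V(w).$$

Every shift in this region changes the trajectory distribution by a KL divergence of at most $r^2/2$.

A *return-only* learner submits a policy, which may depend on the history within the episode, and receives just the total return. The policy sees the states while it acts, but reports nothing to the learner.

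**Theorem B.1.** *Let $r\ge1$ and $N\ge1$. For all $d,p,H$ and all such processes, a return-only learner using at most $1040r^2N^4$ episodes can output $w$ with*

$$\mathbb E\,\mathrm{gap}_V(w)\le13e^{24r^2}/N. \tag{11}$$

*A learner that also observes the actions and Jacobians can, with $N^3$ episodes, achieve*

$$\mathbb E\,\mathrm{gap}_V(w)\le3e^{3r^2}/N. \tag{12}$$

*Proof.* Integrating out parameter noise produces correlated action noise [23]. To prove (11), we use this fact in reverse.

Let $X_h$ stack $\Phi(x_1),\dots,\Phi(x_h)$, and put $X=X_H$, so that $\|X\|_F^2\le H$. Let $\sigma^2=1/(4H)$. For $0\le\tau\le\sigma^2$, modify the policy as follows. It draws $\xi_h$ from the conditional law of the last block of $\mathcal N(0,I-\tau X_hX_h^\top)$, given that the earlier blocks are $\xi_1,\dots,\xi_{h-1}$. This rule is causal, and the covariance is at least $\frac34I$. Let $V^\tau(\theta)$ be the resulting expected return. Then $V^0=V$.

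For each fixed state sequence, the product of the conditional action densities is the density of $\mathcal N(X\theta,\,I-\tau XX^\top)$. The trajectory law is this density times a measure that depends on neither $\theta$ nor $\tau$, built from the transition kernels and Lebesgue measure on actions. Integrating the density over $\theta\sim\mathcal N(w,\delta^2I)$ adds $\delta^2XX^\top$ to its covariance. By Fubini's theorem,

$$\mathbb E_uV^\tau(w+\delta u)=V^{\tau-\delta^2}(w)\qquad\text{for }\delta^2\le\tau. \tag{13}$$

In particular, $J=V^{\sigma^2}$ is bounded, can be sampled by a return-only learner, and satisfies $J_\sigma=V$.

We next bound the cost of restoring lost variance. Under the modified policy with parameters $(w,\tau)$, set

$$\Sigma=I-\tau XX^\top,\qquad S=X^\top\Sigma^{-1}\xi,\qquad A=X^\top\Sigma^{-1}X,$$

where $\xi$ stacks the noise vectors. The likelihood ratio for a shift $v$ is $\exp(\langle S,v\rangle-v^\top Av/2)$. The average of the ratios for $v$ and $-v$ is

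$$\Lambda=e^{-v^\top Av/2}\cosh\langle S,v\rangle.$$

It has mean 1 and satisfies $\Lambda-1\ge-v^\top Av/2$. Hence $\mathbb E|\Lambda-1|\le v^\top\mathbb E[A]\,v$. Average over $v\sim\mathcal N(0,\tau I)$, and use (13) and $\mathrm{tr}A\le4H/3$, to get

$$|V(w)-V^\tau(w)|\le4\tau H/3. \tag{14}$$

Run Algorithm 2 on $J$ with radius $2r$, so that the trust region has Euclidean radius $2r\sigma=r/\sqrt H$. Before each comparison, reset the proposal's $\delta'$ to $\sigma$. By (13), the proposal's value before the reset is $V^\tau(w')$, with $\tau=\sigma^2-\delta'^2\le\sigma^2/(32N)$. By (14), the reset costs at most $1/(96N)$. Step 4 of the previous proof now bounds the expected gap by $(6+12.2e^{24r^2})/N$. This proves (11).

To prove (12), take $\tau=0$ and rescale the parameters by $\sqrt H$. Then $\mathrm{tr}A\le1$, the radius is $r$, and the learner observes $S$ and $A$. We have

$$V(w+v)=\mathbb E\big[R\exp(\langle S,v\rangle-v^\top Av/2)\big]. \tag{15}$$

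The likelihood ratio has mean 1 for each $v$. Integrating it over $v\sim\mathcal N(0,I)$ gives

$$\mathbb E\big[\det(I+A)^{-1/2}\exp\big(\tfrac12S^\top(I+A)^{-1}S\big)\big]=1.$$

Since $\det(I+A)\le e$ and $(I+A)^{-1}\succeq I/2$, it follows that $\mathbb E\,e^{\|S\|^2/4}\le\sqrt e$.

Let $\varphi(x)=(x^{\otimes k}/\sqrt{k!})_{k\ge0}$, so that $\langle\varphi(x),\varphi(x')\rangle=e^{\langle x,x'\rangle}$. The exponential in (15) equals

$$\big\langle\varphi(S/2,\ rA),\ \varphi(2v,\ -vv^\top/(2r))\big\rangle.$$

The first vector has expected squared norm at most $e^{1/2+r^2}$. The second has squared norm at most $e^{17r^2/4}$ for $\|v\|\le r$. By Cauchy–Schwarz, the empirical version of (15) from $m$ episodes has expected uniform error at most $e^{3r^2}/\sqrt m$ on the trust region.

Take $m=N^2$, move to the empirical maximizer, and repeat $N$ times. Each round gains at least the current gap minus $2e^{3r^2}/N$ in expectation. The gains sum to at most 2, so a uniformly random one of the $N$ starting points satisfies (12). ∎

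### C. Lower Bounds

The learners below may be adaptive and randomized, may query anywhere, and have unlimited computation.

**Theorem C.1.** *Consider a learner that sees only the returns of $T\ge1$ episodes, and let $r\ge1$.*

*(a) Let $0<\alpha,\epsilon\le1/40$, and let $d$ be large enough in terms of $\alpha$ and $\epsilon$. Suppose that for every $J$ the learner outputs $(w',\delta')$ with $\delta'^2\ge(1-\alpha)\sigma^2$ and $\mathbb E\,J_{\delta'}(w')\ge J^*_\sigma(0)-\epsilon$. Then $T\ge1/(6400\,\alpha\epsilon^2)$.*

*(b) If $d\ge5\sqrt T$ and the output has $\delta\in[\sigma/2,\sigma]$, then some $J$ forces $\mathbb E\,\mathrm{gap}(w,\delta)\ge T^{-1/4}/120$. The same bound holds for $\mathrm{gap}_V$ and every return-only learner in Appendix B, for every $H$, with $p=1$.*

*(c) Let $k=\lfloor r^2/289\rfloor\ge1$ and $d\ge k$. If the output has $\delta\in[\sigma/2,\sigma]$, then some $J$ forces $\mathbb E\,\mathrm{gap}(w,\delta)\ge3/4-(T+1)2^{-k}$.*

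*Proof.* Rescale so that $\sigma=1$. In (a) and (b) the returns take values $\pm1$. The KL divergence between such returns, with means $\mu$ and $\mu'$, is at most $(\mu-\mu')^2/(1-\mu'^2)$.

For (a), let $\beta=10\epsilon$, draw $e$ uniformly from $\{\pm d^{-1/2}\}^d$, and set

$$J(\theta)=\big(\tfrac12+\beta\,\mathrm{sign}\langle e,\theta\rangle\big)\,\mathbf 1\{\|\theta\|^2\le(1+\alpha)d\}.$$

As $d\to\infty$, we have $J_1^*(0)\ge J_1(e)\ge\frac12+0.68\beta-o(1)$.

Suppose $\|w'\|^2>3\alpha d$. Then $\|w'+\delta'u\|^2$ has mean $\mu\ge(1+2\alpha)d$ and variance at most $4\mu^2/d$. Chebyshev's inequality gives $J_{\delta'}(w')\le4(1+2\alpha)^2/(\alpha^2d)$, which is below $1/2$ for large $d$. If instead $\|w'\|^2\le3\alpha d$, dropping the indicator gives $J_{\delta'}(w')\le\frac12+\beta|\langle e,w'\rangle|$.

Put $\tilde w=w'\,\mathbf 1\{\|w'\|^2\le3\alpha d\}$. The assumed guarantee therefore forces $\mathbb E|\langle e,\tilde w\rangle|\ge1/2$ for large $d$.

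Compare the joint law of $(e,\tilde w)$ with its law when $\beta$ is replaced by 0, in which case the two are independent. By the chain rule, the KL divergence is at most $4T\beta^2/3$. Under independence, $\langle e,\tilde w\rangle$ is sub-Gaussian with variance parameter $3\alpha$. As in [24], the Donsker–Varadhan inequality gives, for every $\lambda>0$,

$$\lambda\,\mathbb E|\langle e,\tilde w\rangle|\le\tfrac43T\beta^2+\ln2+\tfrac32\alpha\lambda^2.$$

Taking $\lambda=1/(6\alpha)$ yields $\frac43T\beta^2+\ln2\ge1/(24\alpha)$. Since $\ln2\le1/(48\alpha)$, we obtain $T\ge1/(64\alpha\beta^2)$, which is (a).

For (b), we use Assouad's method. Let $K=\lceil4\sqrt T\rceil\le5\sqrt T$, draw $b$ uniformly from $\{\pm1\}^K$, and set

$$J(\theta)=\frac1{2K}\sum_{i=1}^K\sin(\theta_i+b_i\pi/4).$$

Mean returns lie in $[-\frac12,\frac12]$, and flipping $b_i$ changes them by at most $1/K$. The two transcript laws thus have KL divergence at most $4T/(3K^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$. Because $\cos^2(x+\pi/4)+\cos^2(x-\pi/4)=1$, the output satisfies $\mathbb E\cos^2(w_i+b_i\pi/4)\ge1/4$ for every $i$. Using $\sqrt x\ge x$ on $[0,1]$,

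$$\mathbb E\|\nabla J(w)\|\ge\frac1{2\sqrt K}\,\mathbb E\Big[\frac1K\sum_i\cos^2(w_i+b_i\pi/4)\Big]\ge\frac1{8\sqrt K}.$$

Here $J_\delta=e^{-\delta^2/2}J$ and $\|\nabla^2J\|_{\rm op}\le1/(2K)$. A move of length $1/2$ along the gradient stays in the trust region. Since $K\ge4$,

$$\mathbb E\,\mathrm{gap}(w,\delta)\ge e^{-1/2}\Big(\frac1{16\sqrt K}-\frac1{16K}\Big)\ge\frac{e^{-1/2}}{32\sqrt K}\ge\frac{T^{-1/4}}{120}.$$

For the setting of Appendix B, let each episode draw $i$ uniformly from $\{1,\dots,K\}$. The state records $i$, the time and the sum of the past actions. The Jacobian at every step is the $i$th coordinate row vector. The terminal return is $\pm1$ with mean

$$\tfrac12\sin\Big(H^{-1/2}\sum_ha_h+b_i\pi/4\Big).$$

Then $V(\theta)=e^{-1/2}J(\sqrt H\theta)$. Under any submitted policy, the mean return lies in $[-\frac12,\frac12]$ and flipping $b_i$ changes it by at most $1/K$. The same argument therefore applies.

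For (c), use only the first $k$ coordinates. Draw $q$ uniformly from $[0,17)^k$. Let the return be 1 if $\theta$ is within distance $2\sqrt k$ of the lattice $q+17\mathbb Z^k$, and 0 otherwise. Every $w$ is within $17\sqrt k/2\le r\delta$ of a lattice point. At that point $J_\delta\ge3/4$, by Markov's inequality. Hence $J^*_\delta(w)\ge3/4$ everywhere.

The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So a fixed query returns 1 with probability at most $(2\sqrt{2\pi e}/17)^k\le2^{-k}$. Treat a draw from the output distribution as query $T+1$. Until its first nonzero return, the learner makes the same queries as it would against $J=0$, and those queries are independent of $q$. A union bound gives $\mathbb E\,J_\delta(w)\le(T+1)2^{-k}$, which proves (c). ∎
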